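# Model Reduction by Piecewise Continuous Moment Matching for Linear Switched Systems: Branches versus States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment matching reduces a linear switched system (LSS) to order $r$ by choosing a basis of an $r$-dimensional subspace. This choice makes the reduced matrices discontinuous in the data. A trade-off is established between the reduced order and the number $t$ of continuous branches of any reduction rule. The systems are real, with a fixed number $D\ge2$ of modes and fixed input and output dimensions, and their order exceeds a threshold quadratic in $r$. Markov parameters are matched up to length $2N$, where $N\ge128\log_2r$. For $t\le r^2$, the least order that serves all systems which two-sided moment matching reduces to order $r$ is $r-1+\Theta(r^2/t)$. Keeping order $r$ takes $\Theta(r^2)$ branches. If $N/\log r\to\infty$ and $t=o(r)$, the least order is $(1+o(1))(D-1)r^2/(2t)$. When $N=o(r)$, these statements also hold with only minimal systems admitted. Without the minimality restriction, the same order of growth is obtained for exact matching along one fixed switching sequence.

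## I. Introduction

A linear switched system consists of finitely many linear systems that share a state, together with an external signal that selects the active one. Baştuğ, Petreczky, Wisniewski and Leth [1] reduce such a system by projection onto a partial reachability or observability space. Their algorithms find the relevant space, of dimension $r$ say, choose a basis, and return a model of order $r$.

The space moves continuously with the system as long as its dimension is constant. The basis need not. We ask how far these algorithms can be improved in this respect, by any method, and at what cost in order.

**Contribution of the paper.** We say that a reduction rule has $t$ branches if its domain splits into $t$ sets on each of which it is continuous. Consider the real LSSs of order $n$ that the two-sided method of [1] reduces to order $r$ while matching the Markov parameters up to length $2N$. Let $\rho_t$ be the least order of a rule with $t$ branches that matches the same parameters. For $m$ inputs, $p$ outputs and $D\ge 2$ modes, put
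$$\mu=\min\{mD+1,\,pD\},\qquad \delta=(\mu-1)r+(D-1)\frac{r(r-1)}2. \tag{1}$$
We prove that $\rho_t\le r+\lfloor\delta/t\rfloor$ always holds.

The main result is a converse. Fix $D,m,p$, and let $r\to\infty$ with $n\ge2(r+\delta)$ and $N/\log r\to\infty$. Then, uniformly in $t$,
$$\rho_t-r+1\ge\Big(\frac14-o(1)\Big)\frac\delta t,\qquad \rho_t\ge(1-o(1))\frac\delta t .$$
So the trade-off is determined within a factor $4+o(1)$ for every $t$, and asymptotically for $t=o(r)$. The rules need not be projections, and their branches can be arbitrary sets. If $N=o(r)$, the bounds hold even for rules defined only on minimal systems. We also prove bounds of the same order for the method of [1] that preserves the output along a fixed switching sequence. The systems used for that result are not minimal.

**Motivation.** When a plant depends on parameters, one often wants to interpolate or schedule the matrices of its reduced models. This requires compatible state coordinates [8]. One remedy is to keep several overlapping coordinate systems, and the nice selections of [1] provide such an atlas. Another is to keep redundant states. Our results measure the exchange rate between the two. They also show that the atlas of nice selections, which has exponentially many charts, can be replaced by one with quadratically many, but in general no fewer.

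**Related work.** The closest earlier result is due to Hazewinkel [2]. He showed that real linear systems with $m,p\ge2$ have no continuous canonical form, because their state bundle is nontrivial. The use of this bundle as an obstruction is his idea. Delchamps [3] studied the topology of such families and its consequences for identification.

Spaces of hybrid systems were studied in [4], and nice selections were carried over to bilinear systems in [5]. Reachable matrix tuples modulo similarity form the noncommutative Hilbert schemes. Reineke described their charts in terms of forests [6] and studied their nilpotent locus [7], on which our upper bound rests. These works do not give a trade-off between order and number of charts.

Counting continuous branches by cup products goes back to Schwarz [9] and, for algorithms, to Smale [10]. For covers by arbitrary sets, compare [11]. Over the reals, our rational characteristic classes lose a factor of two even when $t=1$. We recover it by spinor integrality, a method of Atiyah and Hirzebruch [12]. Non-embedding theorems of that kind were used to count measurements in [13]. The characteristic number that we need is evaluated by the Morris identity [14], [15].

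**Outline.** Sections II and III fix the notation and recall moment matching. Section IV proves the upper bound and Section V the lower bounds. Section VI treats a fixed switching sequence, and Section VII gives a numerical example. The topological theorem is proved in the Appendix.

## II. Preliminaries: notation and terminology

Let $Q=\{1,\dots,D\}$ with $D\ge2$, and let $Q^{\le N}$ be the set of words over $Q$ of length at most $N$. For $w=q_1\cdots q_l$ put $A_w=A_{q_l}\cdots A_{q_1}$. The empty word $\varepsilon$ gives the identity.

The Moore–Penrose inverse of $K$ is $K^+$. It is continuous on matrices of constant rank. The imaginary unit is $\mathrm i$. A real vector bundle *embeds in $\mathbb R^R$* over a set if there is a continuous map from its restriction to $\mathbb R^R$ that is linear and injective on each fibre.

## III. Linear switched systems and moment matching

An LSS $\Sigma$ of order $n$ is a system
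$$\dot x=A_{\sigma}x+B_{\sigma}u,\qquad y=C_{\sigma}x,\qquad x(0)=x_0,$$
with real matrices, $u(\cdot)\in\mathbb R^m$, $y(\cdot)\in\mathbb R^p$, and a $Q$-valued switching signal $\sigma$. Put $\tilde B=[x_0,B_1,\dots,B_D]$, and let $\tilde C$ be obtained by stacking $C_1,\dots,C_D$. We identify $\Sigma$ with $((A_q),\tilde B,\tilde C)$ and use the Euclidean topology on these matrices.

The Markov parameters are $M(w)=\tilde CA_w\tilde B$. An LSS is a *$2N$-partial realization* of $\Sigma$ if it has the same $M(w)$ for $|w|\le2N$. Define
$$\mathscr R_N=\sum_{|w|\le N}\operatorname{im}A_w\tilde B,\qquad \mathscr O_N=\bigcap_{|w|\le N}\ker\tilde CA_w .$$
The system is *reachable* (span-reachable in [1]) if $\mathscr R_{n-1}=\mathbb R^n$, and *observable* if $\mathscr O_{n-1}=0$. It is minimal exactly when it is both.

**Definition 1.** $\mathcal C(n,r,N)$ is the set of LSSs of order $n$ with $\dim\mathscr R_N=r$ and $\mathscr R_N\oplus\mathscr O_N=\mathbb R^n$. Its subset of minimal systems is $\mathcal C_{\min}(n,r,N)$.

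These are the hypotheses of [1, Theorem 4]. That theorem states the following, up to a similarity. If $V$ and $W$ have rank $r$, with $\operatorname{im}V=\mathscr R_N$ and $\ker W=\mathscr O_N$, then
$$\bar A_q=(WV)^{-1}WA_qV,\qquad \bar B=(WV)^{-1}W\tilde B,\qquad \bar C=\tilde CV \tag{2}$$
is a $2N$-partial realization of order $r$. Induction on $|w|$ gives $V\bar A_w\bar B=A_w\tilde B$ for $|w|\le N$, so (2) is reachable.

## IV. Model reduction with $t$ branches

**Definition 2.** A *rule of order $R$ with $t$ branches* on a set $\mathcal C$ of LSSs is a map from $\mathcal C$ to the LSSs of order $R$ such that $\mathcal C$ is a union of $t$ subsets, on each of which the restricted map is continuous.

Models of smaller order can be padded with zeros. An algorithm built from continuous operations and tests has at most as many branches as its decision tree has leaves.

For $\mathcal C=\mathcal C(n,r,N)$ or $\mathcal C_{\min}(n,r,N)$, let $\rho_t(\mathcal C)$ be the least order of a rule with $t$ branches that always returns a $2N$-partial realization. Write
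$$\delta(r,\nu)=(\nu-1)r+(D-1)r(r-1)/2,$$
so that $\delta=\delta(r,\mu)$.

**Lemma 1.** Suppose $t(R-r+1)>\delta(r,\nu)$. On the reachable tuples $(A,B)=(A_1,\dots,A_D,B)$ with $B\in\mathbb R^{r\times\nu}$, there are continuous maps $\Phi_1,\dots,\Phi_t$ into $\mathbb R^{r\times R}$ such that:

1. at every tuple, some $\Phi_i$ has rank $r$;
2. $\Phi_i(SAS^{\mathrm T},SB)=S\Phi_i(A,B)$ for every orthogonal $S$.

*Proof.* Let $K(A,B)=[A_wB]_{|w|\le r-1}$, and let $\kappa$ be its number of columns. Given $G_1,\dots,G_t\in\mathbb R^{\kappa\times R}$, call a tuple *bad* if every $K(A,B)G_i$ has rank less than $r$. Badness is a closed condition and is invariant under similarity.

*Step 1: for almost every choice of the $G_i$, no reachable strictly lower triangular tuple is bad.* Consider all $(A,B,c_1,\dots,c_t,G_1,\dots,G_t)$ where $(A,B)$ is such a tuple, the $c_i$ are nonzero row vectors, and $c_iK(A,B)G_i=0$. Since $c_iK(A,B)\ne0$, these points form a manifold of dimension
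$$D\,r(r-1)/2+\nu r+tr+t\kappa R-tR .$$
Invertible lower triangular matrices $S$ and nonzero scalars $\gamma_i$ act on it by
$$(A,B,c_i,G_i)\mapsto(SAS^{-1},SB,\gamma_ic_iS^{-1},G_i).$$
The action is free by reachability, and the group has dimension $r(r+1)/2+t$. The projection onto the $G_i$ is constant on orbits, so its rank is everywhere at most
$$t\kappa R+\delta(r,\nu)-t(R-r+1)<t\kappa R .$$
By Sard's theorem its image has measure zero. Fix $G_1,\dots,G_t$ outside the image.

*Step 2: there is $\epsilon>0$ such that no reachable tuple with $\|A\|\le\epsilon$ is bad.* Here $\|A\|^2=\sum_q\|A_q\|_F^2$. Suppose instead that there is a sequence of bad reachable tuples with $\|A\|\to0$. For $\|A\|<1$, the Gramian $\sum_wA_wBB^{\mathrm T}A_w^{\mathrm T}$ converges and is positive definite. After a similarity, each tuple therefore satisfies
$$\sum_qA_qA_q^{\mathrm T}+BB^{\mathrm T}=I. \tag{3}$$
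A subsequence of these normalized tuples converges to a bad tuple satisfying (3).

Traces are similarity invariants, so in the limit $\operatorname{tr}A_w=0$ for all $w\ne\varepsilon$. Every element of the algebra spanned by these $A_w$ is then nilpotent. By Levitzki's theorem [17], the $A_q$ are simultaneously similar to strictly lower triangular matrices. Iterating (3) $r$ times gives $KK^{\mathrm T}=I$, so the limit is reachable. This contradicts Step 1.

Finally, take $\Phi_i(A,B)=K\big(\epsilon A/(1+\|A\|),B\big)G_i$. ∎

**Theorem 1 (Upper bound).** For all $n,r,N,t$,
$$\rho_t(\mathcal C(n,r,N))\le r+\lfloor\delta/t\rfloor .$$

*Proof.* The class is invariant under transposition, so we may assume that $\tilde B$ has $\mu$ columns. Form (2) with $V^{\mathrm T}V=I$. This model does not depend on the choice of $W$, and changing $V$ changes it by an orthogonal similarity.

Apply Lemma 1 with $R=r+\lfloor\delta/t\rfloor$. Let $\Phi$ be the first of the matrices $\Phi_i(\bar A,\bar B)$ that has rank $r$, and return
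$$\hat A_q=\Phi^+\bar A_q\Phi,\qquad \hat B=\Phi^+\bar B,\qquad \hat C=\bar C\Phi .$$
Since $\Phi\Phi^+=I$, this model has the Markov parameters of (2). By property 2 it does not depend on $V$. Locally, $V$ and $W$ can be chosen continuously, so the rule is continuous on each set where the selected index $i$ is constant. ∎

**Remark 1 (Nice selections as branches).** A nice column selection $\beta$ with $r$ elements gives a continuous canonical form for those reachable systems of order $r$ in which its columns form a basis. These charts cover all reachable systems of order $r$, and their number is exponential in $r$ [6].

None of them can be omitted. Take a basis indexed by $\beta$. Let $A_q$ append the letter $q$ when the result lies in $\beta$, and give zero otherwise. Let each column of $\tilde B$ be its root in $\beta$, or zero if it has none. All columns outside $\beta$ then vanish.

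Lemma 1 with $R=r$ replaces this atlas by one with $\delta(r,mD+1)+1$ charts.

## V. Lower bounds for $2N$-partial realizations

Fix integers $s,k\ge1$ and $0\le h<4s$. Put
$$r'=4ks+h,\qquad a=(\mu-1)k,\qquad b=4(D-1)k^2,\qquad d=s(a-1)+\frac{b\,s(s-1)}2 .$$

**Theorem 2 (Lower bounds).** Assume
$$N\ge\min\{r'-1,\;16s^2(2\lceil\log_2k\rceil+1)\}. \tag{4}$$
Let either $r=r'$ and $\mathcal C=\mathcal C(n,r,N)$, or $r=r'+N+1$ and $\mathcal C=\mathcal C_{\min}(n,r,N)$. Assume $n\ge2(r+\delta)$. Then, for every $t\ge1$, the order $R=\rho_t(\mathcal C)$ satisfies $R\ge r$ and
$$t\Big(\Big\lfloor\frac{R-r}2\Big\rfloor+1\Big)>d, \tag{5}$$
$$tR\ge4ks+4d-6s\log_2(a+sb/2). \tag{6}$$

**Corollary 1 (The trade-off).** Fix $D\ge2$, $m$ and $p$. Let $r\to\infty$ with $n\ge2(r+\delta)$, and write $\rho_t=\rho_t(\mathcal C(n,r,N))$.

1. If $N\ge128\log_2r$, then $\rho_t-r+1=\Theta(r^2/t)$ uniformly for $1\le t\le r^2$. The least $t$ with $\rho_t=r$ is $\Theta(r^2)$.
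2. If $N/\log r\to\infty$, then uniformly in $t$,
$$\rho_t-r+1\ge(1/4-o(1))\,\delta/t,\qquad \rho_t\ge(1-o(1))\,\delta/t .$$
In particular, $\rho_t=(1+o(1))(D-1)r^2/(2t)$ when $t=o(r)$.

Both statements hold for $\mathcal C_{\min}(n,r,N)$ if in addition $N=o(r)$.

*Proof.* The upper bounds come from Theorem 1. For the lower bounds, take $r'=r$, or $r'=r-N-1$ in the minimal case, and put $k=\lfloor r'/(4s)\rfloor$. With $r_0=4ks$,
$$4d=(\mu-1)r_0-4s+\Big(1-\frac1s\Big)\frac{(D-1)r_0^2}2. \tag{7}$$
For statement 1, take $s=2$. Then (4) holds and $d=\Theta(r^2)$, so (5) gives the claim.

For statement 2, take $s=\lfloor(\min\{N,r\}/\log r)^{1/3}\rfloor$. Then (4) holds for large $r$, while $s\to\infty$ and $r_0=(1-o(1))r$. Hence $4d=(1-o(1))\delta$. The logarithmic term in (6) is $o(r^2)$, so (5) and (6) give the two inequalities. ∎

We prove Theorem 2 in three steps. A rule yields local embeddings of a vector bundle. We then construct a compact family of systems, and show that its bundle has no such embeddings unless (5) and (6) hold.

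### A. From rules to embeddings

For a finite set $\Omega$ of words, let $K=[A_u\tilde B]_{u\in\Omega}$, and let $O$ stack the matrices $\tilde CA_v$ for $v\in\Omega$. The blocks of $OK$ are the Markov parameters $M(uv)$.

**Lemma 2.** Let $x\mapsto\Sigma_x$ be a continuous family over a compact metric space $X$, with $\operatorname{rank}K=\operatorname{rank}OK=r$ throughout. Suppose a rule of order $R$ with $t$ branches preserves $M(uv)$ for all $u,v\in\Omega$ on this family. Then $X$ is covered by $t$ open sets over each of which the bundle $\operatorname{im}K$ embeds in $\mathbb R^R$.

*Proof.* Let $\hat K,\hat O$ belong to the reduced model, and put $\Theta=\hat KK^+$. For $0\ne v\in\operatorname{im}K$,
$$\hat O\Theta v=OKK^+v=Ov\ne0 .$$
Thus $\Theta$ is injective on $\operatorname{im}K$. It is continuous on the preimage $X_i\subset X$ of each branch.

It remains to enlarge $X_i$ to an open set. Let $\omega(x)>0$ be the least singular value of $\Theta(x)$ on $\operatorname{im}K(x)$. This function is continuous on $X_i$. Each $x\in X_i$ therefore has an open neighbourhood $U_x$ in $X$ with
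$$\|\Theta(x')-\Theta(x)\|<\omega(x')\qquad\text{for all }x'\in U_x\cap X_i .$$
Take a partition of unity $(\psi_x)$ on $\bigcup_xU_x$ subordinate to these sets. The map $\sum_x\psi_x(\cdot)\Theta(x)$ is continuous there. At $x'\in X_i$ it lies within distance less than $\omega(x')$ of $\Theta(x')$, so it is injective on the fibre. It remains injective on an open neighbourhood of $X_i$. ∎

### B. A compact family of systems

Let $E_1,\dots,E_s$ be copies of $\mathbb C^{2k}$, regarded as real Euclidean spaces. Put
$$E=E_1\oplus\dots\oplus E_s\oplus\mathbb R^h,$$
which has dimension $r'$. Let $Z_j$ be the unit sphere in the space of tuples
$$z_j=\big(G_j,\ (F_{q,ji})_{q\ge2,\ i<j}\big),$$
where $G_j:\mathbb R^{\mu-1}\to E_j$ and $F_{q,ji}:E_i\to E_j$ are *real*-linear maps. Put $Z=Z_1\times\dots\times Z_s$.

An element $\tau$ of the torus $\mathbb T=(S^1)^s$ acts on $E_j$ by multiplication with $\tau_j$, and trivially on $\mathbb R^h$. It acts on $Z$ by
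$$G_j\mapsto\tau_jG_j,\qquad F_{q,ji}\mapsto\tau_jF_{q,ji}\tau_i^{-1}.$$
This action is free, by induction on $j$. Let $X=Z/\mathbb T$, and let $\mathcal E=Z\times_{\mathbb T}(E_1\oplus\dots\oplus E_s)$ be the associated real vector bundle over $X$.

Split $E_j=H_{2j-1}\oplus H_{2j}$, with each $H_l=\mathbb C^k$. Klep and Špenko [16] proved that the words of length $2e$ in a generic $g$-tuple of $k\times k$ matrices span all $k\times k$ matrices whenever $g^{2e}\ge k^2$. We can therefore fix real matrices $S_1,S_2$ whose words of length $\ell=2\lceil\log_2k\rceil$ span $\mathbb R^{k\times k}$.

For $z\in Z$, define a system on $E$ as follows.

- $A_1$ is multiplication by $\mathrm i\,l$ on $H_l$, and is $\operatorname{diag}(1,\dots,h)$ on $\mathbb R^h$.
- $T$ is $\begin{bmatrix}S_1&I\\I&S_2\end{bmatrix}$ on each $E_j$, and is zero on $\mathbb R^h$.
- $A_2=T+F_2+F_2^{\mathrm T}$, and $A_q=F_q+F_q^{\mathrm T}$ for $q>2$. Here $F_q$ has the blocks $F_{q,ji}$ and is zero elsewhere.
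- $B:\mathbb R^{\mu-1}\to E$ has the components $G_j$. Its component in $\mathbb R^h$ has first column $(1,\dots,1)^{\mathrm T}$ and all other columns zero.
- $C=B^{\mathrm T}$.

Replacing $z$ by $\tau z$ transforms this system by the orthogonal similarity $\tau$.

**Lemma 3.** Under (4), every system in this family has $\mathscr R_N=E$ and $\mathscr O_N=0$.

*Proof.* Let $P_l$ be the orthogonal projection onto $H_l$. The matrix $A_1$ is diagonalizable over $\mathbb C$ and has fewer than $8s$ distinct eigenvalues. Hence $P_l$, $\mathrm iP_l$ and the coordinate projections of $\mathbb R^h$ are real polynomials in $A_1$ of degree less than $8s$. In particular, $\mathbb R^h\subset\mathscr R_{8s}$.

Put $\Delta=8s(2\ell+2)$, and suppose $E_1,\dots,E_{j-1}\subset\mathscr R_{(j-1)\Delta}$. Since $z_j\ne0$, either a column of $B$, or a vector $A_qv'$ with $v'\in E_i$ and $i<j$, has a nonzero component in $E_j$. Projecting it gives a nonzero vector $v$ in $H_{2j-1}$ or $H_{2j}$ such that
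$$v,\ \mathrm iv\in\mathscr R_{(j-1)\Delta+8s}.$$
The blocks of $A_2$ within $E_j$ are $S_1,S_2,I,I$. At most two operations of the form $P_lA_2$ thus suffice to apply either $S_1$ or $S_2$. One more places the result in either half of $E_j$. Each operation adds at most $8s$ to the word length.

The vectors $S_wv$ and $\mathrm iS_wv$ with $|w|=\ell$ span $\mathbb C^k$ over $\mathbb R$. Therefore $E_j\subset\mathscr R_{j\Delta}$, and by induction $\mathscr R_{s\Delta}=E$. Now $s\Delta$ is the second term in (4). Reachability also gives $\mathscr R_{r'-1}=E$, which covers the first term.

The transposed system has the same form, with $S_1^{\mathrm T},S_2^{\mathrm T}$ in place of $S_1,S_2$ and $-\mathrm i\,l$ in place of $\mathrm i\,l$. The same argument gives $\mathscr O_N=0$. ∎

### C. The obstruction

**Theorem 3.** Let $\mathcal V$ be a bundle of rank $r$ that is the direct sum of $\mathcal E$ and a trivial bundle. If $X$ is covered by $t$ open sets over each of which $\mathcal V$ embeds in $\mathbb R^R$, then $R\ge r$, and (5) and (6) hold.

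*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* Put $n_0=r'+\delta(r',\mu-1)$. Lemma 1 with $t=1$ gives surjections $\Phi_z:\mathbb R^{n_0}\to E$, continuous in $z$, with $\Phi_{\tau z}=\tau\Phi_z$. The maps
$$\iota_z=\Phi_z^{\mathrm T}(\Phi_z\Phi_z^{\mathrm T})^{-1/2}$$
are isometries from $E$ into $\mathbb R^{n_0}$, and $\iota_{\tau z}=\iota_z\tau^{-1}$. Hence the matrices
$$\iota_zA_q\iota_z^{\mathrm T},\qquad \iota_zB,\qquad C\iota_z^{\mathrm T} \tag{8}$$
depend only on the class of $z$ in $X$. Use $\iota_zB$ as the first $\mu-1$ columns of $\tilde B$, and $C\iota_z^{\mathrm T}$ as the first $\mu-1$ rows of $\tilde C$.

*Case $r=r'$.* Pad (8) with zeros to obtain an LSS of order $n$. By Lemma 3, $\mathscr R_N=\iota_zE$ and $\mathscr O_N=\mathscr R_N^\perp$.

*Case $r=r'+N+1$.* Put $n_1=n-n_0$, so that $n_1\ge n_0+N+1$. On $\mathbb R^{n_0}\oplus\mathbb R^{n_1}$, extend (8) by zero and make three additions.

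- On $\mathbb R^{n_1}$, let $A_1$ be the adjacency matrix of the path $e_1,\dots,e_{n_1}$.
- Add $\Pi J+J^{\mathrm T}\Pi$ to $A_2$. Here $\Pi=I-\iota_z\iota_z^{\mathrm T}$ on $\mathbb R^{n_0}$, and $J:\mathbb R^{n_1}\to\mathbb R^{n_0}$ extracts the last $n_0$ coordinates.
- Let column $\mu$ of $\tilde B$ be $e_1$, and let row $\mu$ of $\tilde C$ be $e_1^{\mathrm T}$.

The result is an orthogonal sum of two systems, on $\iota_zE$ and on $\operatorname{im}\Pi\oplus\mathbb R^{n_1}$. They use disjoint columns of $\tilde B$ and disjoint rows of $\tilde C$. The second system equals its transpose. It is reachable, because $A_1$ generates $\mathbb R^{n_1}$ from $e_1$ and $A_2$ then generates $\operatorname{im}\Pi$. Its words of length at most $N$ reach exactly the span of $e_1,\dots,e_{N+1}$. So the sum is minimal, and
$$\mathscr R_N=\iota_zE\oplus\operatorname{span}(e_1,\dots,e_{N+1}),\qquad \mathscr O_N=\mathscr R_N^\perp .$$

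In both cases we have a continuous map $X\to\mathcal C$ whose bundle $\mathscr R_N$ is the sum of $\mathcal E$ and a trivial bundle. Apply Lemma 2 with $\Omega=Q^{\le N}$, and then Theorem 3. ∎

**Remark 2 (Approximate matching).** Lemma 2 only needs $\|\hat O\hat K-OK\|_2<\sigma_r(OK)$, where $\sigma_r$ is the $r$th singular value. Indeed, $K^+$ maps $\operatorname{im}K$ onto the row space of $OK$, and under this condition $\hat O\hat K$ is injective on that row space. The bounds (5) and (6) therefore hold for such approximate rules too.

**Remark 3 (A logarithmic horizon is necessary).** There is always a continuous rule of order at most $(mD+1+pD)D^{N+1}$. For $N\ge1$, take a copy of $\mathbb R^{mD+1}$ for each $u\in Q^{\le N}$, and a copy of $\mathbb R^{pD}$ for each $v\in Q^{\le N-1}$.

The matrix $\hat A_q$ sends copy $u$ to copy $uq$ if $|u|<N$. If $|u|=N$, it sends copy $u$ to every copy $v$ through $M(uqv)$. In the second group it sends copy $qv$ to copy $v$, and annihilates the remaining copies. The input enters at $u=\varepsilon$. The output is $M(u)$ on copy $u$, the identity on copy $v=\varepsilon$, and zero elsewhere. This matches all words of length at most $2N$.

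A quadratic lower bound on $\rho_1$ thus requires $N\ge2\log_Dr-O(1)$.

## VI. Lower bounds for a fixed switching sequence

For $\upsilon=q_1\cdots q_l$, let $\mathcal L_\upsilon=q_1^*\cdots q_l^*$. The nice selection $\beta_\upsilon$ of [1] has the reachability space $\mathscr R_{\beta_\upsilon}$ spanned by the vectors $A_wx_0$ with $w\in\mathcal L_\upsilon$ and the columns of $A_wB_q$ with $qw\in\mathcal L_\upsilon$. By [1, Theorems 6 and 9], projection onto this space preserves the output for every input and every choice of dwell times along $\upsilon$.

Let $\rho_t(\upsilon)$ be the least order of a rule with $t$ branches that preserves these outputs on the set of all LSSs of order $n$ with $\dim\mathscr R_{\beta_\upsilon}=r$.

**Theorem 4.** For every $\upsilon$,
$$\rho_t(\upsilon)\le r+\lfloor\delta(r,mD+1)/t\rfloor .$$
If $\upsilon=(12\cdots D)^{4s+1}$, $r=4ks+h$ and $n\ge r+\delta$, then $R=\rho_t(\upsilon)$ satisfies $R\ge r$, (5) and (6).

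*Proof.* For the upper bound, let $V$ have orthonormal columns spanning $\mathscr R_{\beta_\upsilon}$, and form the model $(V^{\mathrm T}A_qV,V^{\mathrm T}\tilde B,\tilde CV)$. By the proof of [1, Theorem 6], $V$ maps its columns indexed by $\beta_\upsilon$ to those of $\Sigma$. It is therefore reachable, and the proof of Theorem 1 applies.

For the lower bound, change two matrices in Section V-B. Let $A_1$ multiply the $l$th complex coordinate of $E_1\oplus\dots\oplus E_s$ by $\mathrm i\,l$, for $1\le l\le2ks$. Let $T$ be the all-ones matrix on each $E_j$. The family remains $\mathbb T$-equivariant.

Polynomials in $A_1$ of degree less than $r$ now extract any complex coordinate line. From one such line in $E_j$, a single application of $A_2$ followed by these polynomials gives all of $E_j$. Since $z_j\neq0$, a first line in $E_j$ is obtained from $B$, or from the earlier blocks by one application of some $A_q$.

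Let $\Omega$ be the set of words with at most $2s-1$ letters different from $1$, in which every run of the letter $1$ has length less than $r$. The preceding argument gives $\operatorname{rank}K=r$. The set $\Omega$ is closed under reversal, so transposition shows that $O$ is injective. Pass to order $n$ by (8) and pad with zeros.

For $u,v\in\Omega$ and $q,q'\in Q$, the word $q'uvq$ has at most $4s$ letters different from $1$. It therefore lies in $\mathcal L_\upsilon$. In particular, $\mathscr R_{\beta_\upsilon}=\iota_zE$ has dimension $r$.

Equality of outputs along $\upsilon$ implies equality of the free responses and of the kernels
$$C_{q_j}e^{A_{q_j}\theta_j}\cdots e^{A_{q_i}\theta_i}B_{q_i},\qquad i\le j,$$
for all positive times $\theta_i,\dots,\theta_j$. These functions are analytic. Comparing their Taylor coefficients shows that the rule preserves $M(uv)$ for all $u,v\in\Omega$. Lemma 2 and Theorem 3 finish the proof. ∎

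For fixed $D,m,p$, take $s=2$. By (7), the single sequence $(12\cdots D)^9$ already gives $\rho_t(\upsilon)-r+1=\Theta(r^2/t)$ for $t\le r^2$ and $n\ge r+\delta$.

## VII. Numerical example

Take $D=2$, $m=p=1$, $r=400$, $N\ge399$ and $n\ge161200$. Then $\mu=2$ and $\delta=80200$. Choosing $k=1$ and $s=100$ gives $a=1$, $b=4$ and $d=19800$. Inequality (6) becomes $tR\ge75010$. Theorems 1 and 2 give the following bounds for $\mathcal C(n,400,N)$.

| Branches $t$ | Lower bound on $\rho_t$ | Upper bound on $\rho_t$ |
|---:|---:|---:|
| 1 | 75010 | 80600 |
| 10 | 7501 | 8420 |
| 100 | 796 | 1202 |
| 1000 | 438 | 480 |
| 19800 | 402 | 404 |

Every system in this class has a reduced model of order $400$. A rule that always returns one needs at least $19801$ branches, and $80201$ branches suffice.

## VIII. Conclusion

For real LSSs of sufficiently large order, and horizons at least logarithmic in $r$, continuity in moment matching has a quadratic price. It can be paid in branches or in states: the product of the number of branches and the number of extra states plus one must be of order $r^2$.

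The leading constant has been determined for $t=o(r)$ and $N/\log r\to\infty$. For larger $t$, a factor of at most $4+o(1)$ remains open. The upper bound uses generic coefficients and a scale $\epsilon$ obtained by compactness, and gives no guarantee on numerical conditioning.

## Appendix: Proof of Theorem 3

The inequality $R\ge r$ is immediate.

### A. The cohomology and K-theory of $X$

Let $L_j$ be the complex line bundle over $X$ associated with the character $\tau_j$. Then $\mathcal E$ is the real bundle underlying $\bigoplus_jL_j^{\oplus2k}$.

The space $X$ is a tower of complex projective bundles. Its $j$th stage is the projectivization of the bundle of all tuples $z_j$. Real-linear maps split into complex-linear and antilinear parts, so $\operatorname{Hom}_{\mathbb R}(L_i,\mathbb C)=L_i\oplus L_i^{-1}$. The bundle of tuples is therefore
$$\mathbb C^{2a}\oplus\bigoplus_{i<j}(L_i\oplus L_i^{-1})^{\oplus b}.$$
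The tautological line bundle of this stage is $L_j^{\pm1}$. The sign is immaterial, since the displayed bundle is self-dual.

Define
$$g_j(y)=y_j^a\prod_{i<j}(y_j-y_i)^b\in\mathbb Z[y_1,\dots,y_s].$$
We use the projective bundle theorems [18], [19]. For a sum of line bundles $\Lambda_l$, they say that the projectivization adjoins the tautological class $L$ with the single relation $\prod_l(1-L^{-1}\Lambda_l)=0$ in K-theory, or $\prod_l(c_1(L)-c_1(\Lambda_l))=0$ in cohomology. With $x_j=c_1(L_j)$, this gives
$$H^*(X;\mathbb Q)=\mathbb Q[x_1,\dots,x_s]/(g_1,\dots,g_s),\qquad y_j=x_j^2,$$
$$K(X)=\mathbb Z[L_1^{\pm1},\dots,L_s^{\pm1}]/(g_1,\dots,g_s),\qquad y_j=L_j+L_j^{-1}-2 .$$
The second presentation uses the identities
$$(1-L_j)^2=L_jy_j,\qquad (1-L_jL_i)(1-L_jL_i^{-1})=L_j(y_j-y_i).$$

The ring $\mathbb Q[x]$ is free over $\mathbb Q[y]$, with the products of distinct $x_j$ as a basis. Likewise $\mathbb Z[L^{\pm1}]$ is free over $\mathbb Z[y]$, with the products of distinct $L_j$ as a basis. Taking the coefficient of the basis element $1$ gives maps
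$$H^*(X;\mathbb Q)\to\mathbb Q[y]/(g),\qquad K(X)\to\mathbb Z[y]/(g). \tag{9}$$
They are linear over $\mathbb Q[y]$ and $\mathbb Z[y]$ respectively, and send $1$ to $1$.

Put $e_j=a+b(j-1)$, so that $d=\sum_j(e_j-1)$. For $f\in\mathbb Q[[y]]$, let $\varphi(f)$ be the coefficient of $\prod_jy_j^{e_j-1}$ in
$$f\prod_{i<j}(1-y_i/y_j)^{-b},$$
where each factor is expanded in powers of $y_i/y_j$. Only the part of $f$ of degree $d$ contributes. This functional has three properties.

1. It takes nonnegative integer values on monomials.
2. It vanishes on multiples of every $g_j$. Indeed, $g_j=y_j^{e_j}\prod_{i<j}(1-y_i/y_j)^b$ cancels all factors containing negative powers of $y_j$. Every remaining term has exponent at least $e_j$ in $y_j$.
3. $\varphi(y_s^d)\ge1$, because of the term $\prod_{i<s}(y_i/y_s)^{e_i-1}$.

### B. Proof of (5)

Put $\kappa=\lfloor(R-r)/2\rfloor+1$. The total Chern class of $\mathcal V\otimes\mathbb C$ is $\prod_j(1-y_j)^{2k}$. Let $\eta$ be the part of degree $\kappa$ in $y$ of its inverse $\prod_j(1-y_j)^{-2k}$.

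On each set of the cover, $\mathcal V$ has a complement of rank $R-r$ in the trivial bundle. There $\eta$ is the Chern class $c_{2\kappa}$ of the complexified complement. It vanishes because $2\kappa>R-r$. A product of $t$ classes that vanish on the respective members of an open cover is zero, so $\eta^t=0$ on $X$.

Suppose $\kappa t\le d$. By (9) and property 2,
$$\varphi(\eta^ty_s^{d-\kappa t})=0 .$$
But $\eta$ has nonnegative coefficients, and its coefficient of $y_s^\kappa$ is positive. Properties 1 and 3 make this value positive. Hence $\kappa t>d$, which is (5).

### C. Proof of (6)

Multiply the $t$ local embeddings by a partition of unity and take their direct sum. This embeds $\mathcal E$ in $\mathbb R^{tR}$ over all of $X$. By polar decomposition we may take the embedding to be isometric. Put $u=\lfloor tR/2\rfloor$.

*Spinor divisibility.* We recall the standard argument. There is a linear map $\gamma$ from $\mathbb R^{tR}$ to the Hermitian matrices of size $2^u$ with $\gamma(v)^2=\|v\|^2I$. For $v\in\mathcal E$, put
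$$\alpha(v)=\tfrac12\big(\gamma(v)-\mathrm i\,\gamma(\mathrm iv)\big).$$
This is complex-linear in $v$.

Choose a unit vector $v_l$ in each of the $2ks$ complex line summands of a fibre of $\mathcal E$. The operators $\alpha_l=\alpha(v_l)$ satisfy
$$\alpha_l\alpha_{l'}+\alpha_{l'}\alpha_l=0,\qquad \alpha_l\alpha_{l'}^*+\alpha_{l'}^*\alpha_l=\begin{cases}I,&l=l',\\0,&l\ne l'.\end{cases}$$
The operators $\alpha_l^*\alpha_l$ are commuting projections and do not depend on the choice of the $v_l$. The image of their product is a vector bundle $\mathcal W$ over $X$.

Products of distinct $\alpha_l$ carry $\mathcal W$ isomorphically onto the joint eigenspaces of these projections. Thus $\alpha$ identifies $\bigwedge^\bullet_{\mathbb C}\mathcal E\otimes\mathcal W$ with the trivial bundle of rank $2^u$. In $K(X)$,
$$2^u=[\mathcal W]\prod_j(1+L_j)^{2k}=[\mathcal W]\prod_jL_j^k\prod_j(4+y_j)^k .$$
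By (9), there is $w\in\mathbb Z[y]$ such that
$$2^u\equiv w\prod_j(4+y_j)^k\pmod{(g_1,\dots,g_s)} .$$
Divide by the product in $\mathbb Q[[y]]$ and apply $\varphi$. Since $\varphi$ sees only degree $d$,
$$(-1)^d\,2^{u-2ks-2d}\,\mathsf M=\varphi(w)\in\mathbb Z,\qquad \mathsf M=\varphi\Big(\prod_j(1-y_j)^{-k}\Big). \tag{10}$$

*Evaluation of $\mathsf M$.* By definition, $\mathsf M$ is the constant term of
$$\prod_j(1-y_j)^{-k}y_j^{-a+1}\prod_{i<j}(y_j-y_i)^{-b},$$
taken first in $y_1$, then in $y_2$, and so on. For positive integers $s,a,k$ and an even integer $b=2c\ge0$, the Morris identity ([14]; [15, Theorem 1.2]) states that this constant term is
$$\mathsf M=\prod_{j=0}^{s-1}\frac{\big(a+k-2+(s-1+j)c\big)!\;c!}{(a-1+jc)!\,(k-1+jc)!\,\big((j+1)c\big)!}.$$

The arguments of the factorials have the same sum in the numerator and the denominator, namely $s(a+k-2)+c(3s^2-s)/2$. By Legendre's formula, the exponent of $2$ in $x!$ is $x$ minus the binary digit sum of $x$. The exponent of $2$ in $\mathsf M$ is therefore at most the total digit sum of the $3s$ arguments in the denominator.

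Since $k\le a$, each of these arguments is at most $a+sc-1$, and so has digit sum at most $\log_2(a+sc)$. As $\mathsf M\ne0$, equation (10) now gives
$$u\ge2ks+2d-3s\log_2(a+sb/2).$$
Finally $tR\ge2u$, which proves (6). ∎
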